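\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\DeclareMathOperator{\poly}{poly}

\title{Superfast Edge Coloring in CONGEST\\ Below Logarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every constant $\epsilon>0$ and large enough $n$, we compute a $(1+\epsilon)\Delta$-edge coloring of a simple graph in $O(\log^* n)$ \CONGEST rounds, with high probability, whenever the maximum degree satisfies $\Delta\ge(\log n)^{3/\log\log^* n}$. This includes $\Delta\ge\log^{\delta}n$ for every constant $\delta>0$. Halld\'orsson and Nolin reached this round complexity for $\Delta\ge\log^{1+1/\log^* n}n$, and to our knowledge it was not known for any sublogarithmic degree, even in \LOCAL. For $\epsilon<1$, a known lower bound shows that the exponent has to be $\Omega(1/\log^* n)$. When $\Delta\ge n^{3/\log\log^* n}$, we get the same round complexity deterministically. The main ingredient is a procedure that finds almost balanced orientations by sorting and joining trails according to the identifiers of their ends.
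\end{abstract}

\section{Introduction}

In the \LOCAL and \CONGEST models, the $n$ vertices of a graph communicate over its edges in synchronous rounds, with messages that are unbounded in the first model and have $O(\log n)$ bits in the second. The fastest randomized coloring algorithms in these models take $O(\log^* n)$ rounds. They need the maximum degree $\Delta$ to be large: a typical step fails at a given vertex with probability $e^{-\Theta(\Delta)}$, and a union bound over all vertices then calls for $\Delta=\Omega(\log n)$.

For edge coloring, Halld\'orsson and Nolin~\cite{HN21} showed that small messages are no obstacle in this regime. They find a $(1+\epsilon)\Delta$-edge coloring in $O(\log^* n)$ \CONGEST rounds when $\Delta\ge\log^{1+1/\log^* n}n$, and they ask how smaller degrees can be handled. Later work colors graphs of smaller degree in $\poly(\log\log n)$ rounds~\cite{HMN22,Dav23}, but logarithmic degree has remained the limit for $O(\log^* n)$ rounds; see the discussion in~\cite{BMV26}.

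We show that this limit is not inherent. Let $\epsilon>0$ be a constant and let $n$ be large. We give a randomized \CONGEST algorithm for $(1+\epsilon)\Delta$-edge coloring of simple graphs that runs in
\[
O\bigl(\log^* n+5^{\log_\Delta\log n}\bigr)
\]
rounds, provided that $\Delta\ge2^{4\sqrt{\log\log n}}$ (Theorem~\ref{thm:main}). The bound is $O(\log^* n)$ as soon as $\Delta\ge(\log n)^{3/\log\log^* n}$. The exponent $1+o(1)$ in the degree requirement of~\cite{HN21} is thus replaced by $o(1)$.

Not much room is left. Coloring the edges with $2\Delta-2$ colors takes $\Omega(\log_\Delta\log n)$ randomized rounds, even in \LOCAL~\cite{CHLPU20}. So for $\epsilon<1$, an $O(\log^* n)$-round algorithm can only exist when $\Delta\ge(\log n)^{\Omega(1/\log^* n)}$.

Randomness serves only to break the graph into small pieces. Without it, our algorithm takes $O(\log^* n+5^{\log_\Delta n})$ rounds when $\Delta\ge2^{4\sqrt{\log n}}$, which is $O(\log^* n)$ for $\Delta\ge n^{3/\log\log^* n}$. The earlier deterministic algorithms that we know of need polylogarithmic time in this range.

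\subsection{Related Work}

Dubhashi, Grable and Panconesi~\cite{DGP98} introduced the nibble method to distributed $(1+\epsilon)\Delta$-edge coloring. Elkin, Pettie and Su~\cite{EPS15} combined it with the multi-color trials of Schneider and Wattenhofer~\cite{SW10} to get $O(\log^* n)$ \LOCAL rounds for $\Delta\ge\log^{1+\Omega(1)}n$, and the algorithm of~\cite{HN21} brings this approach to \CONGEST. For all $\Delta$ above a constant, $\poly(\log\log n)$ rounds suffice, as shown by Halld\'orsson, Maus and Nolin~\cite{HMN22} in \CONGEST and by Davies~\cite{Dav23} in \LOCAL with $\Delta+o(\Delta)$ colors.

On the deterministic side, Ghaffari, Kuhn, Maus and Uitto~\cite{GKMU18} gave the first polylogarithmic \LOCAL algorithms with fewer than $2\Delta-1$ colors. Blikstad, Maus and de Vos~\cite{BMV26} use $(1+\epsilon)\Delta+O(\sqrt{\log n})$ colors and $\tilde O(\log^{2.5}n+\log^2\Delta\log n)$ \CONGEST rounds. The lower bound is $\Omega(\log_\Delta n)$~\cite{CHLPU20}. With $(8+\epsilon)\Delta$ colors, $\poly(\log\Delta)+O(\log^* n)$ \CONGEST rounds are enough~\cite{BBKO22}.

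Our approach goes through degree splitting~\cite{GS17,GHK17}. Maus, Nolin and Schager~\cite{MNS26} compute splittings of constant relative error in $O(\log n)$ deterministic or $O(\log\log n)$ randomized \LOCAL rounds. Orienting edges along short cycles appears in~\cite{GS17,CGP18}, and repeatedly joining edges into longer paths appears in~\cite{GHK17}. What we add is the rule for choosing which paths to join, and its analysis.

Several other steps adapt known ideas. The randomized step is a shattering argument with freezing~\cite{Bec91,BEPS16,HMN22}. Cutting long paths at evenly spread places is done in~\cite{SV19,MNS26}, and rounding by repeated splitting in~\cite{Fis17}. Reducing edge coloring to bipartite graphs through cuts goes back to Karloff and Shmoys~\cite{KS87}. Our subroutine for $O(\Delta)$ colors combines Linial's iterated color reduction~\cite{Lin92} with the expander-based majority technique of Upfal and Wigderson~\cite{UW87}.

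\section{Intuition and preliminaries}

Consider the simpler task of orienting the edges so that about half of the edges at each vertex point to it, and suppose that $\Delta=\log^\delta n$. A random orientation works at most vertices, and the others form components of size $\poly(\log n)=\Delta^{O(1/\delta)}$. These components may have a large diameter, and the usual deterministic algorithms spend time at least logarithmic in their size. We want to exploit instead that their size is \emph{polynomial in the degree}.

\subsection{Closing cycles by sorting}

Number the $N$ vertices of a component in the order of their identifiers. Let a vertex sort about $\Delta$ of its edges by the identifier of the other endpoint and join consecutive ones. It obtains paths of length two, most of which have ends whose numbers differ by at most $N/\sqrt\Delta$. Now treat these paths as edges and repeat. The typical difference shrinks by a factor $\sqrt\Delta$ each time, so after about $2\log_\Delta N$ repetitions most paths have closed up and can be oriented cyclically. No vertex ever learns the numbers, since comparing identifiers is enough. The paths are edge-disjoint, so there is no congestion either. Section~\ref{sec:orient} makes this precise.

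We can afford only a constant number of such orientations, which rules out halving the degree $\log\Delta$ times. Instead, an expander offers each edge a constant number of \emph{bins}, and we round the resulting fractional assignment so that every bin has constant degree. A second rounding makes the bins bipartite, and a constant number of halvings turns them into matchings. Along the way we discard some edges. The orientations ensure that every vertex loses only few, so these edges can be colored at the end with a few extra colors.

\subsection{Tools and notation}

The input $G=(V,E)$ is a simple graph of maximum degree $\Delta$. Vertices know $n$ and $\Delta$ and have distinct positive identifiers of $O(\log n)$ bits. Data attached to an edge is known to both endpoints. As in~\cite{HN21}, local computation is free, so the vertices can agree on a combinatorial object by all computing the lexicographically first one. Logarithms are binary, $[k]=\{1,\dots,k\}$, and w.h.p.\ means with probability at least $1-n^{-c}$ for a prescribed constant $c$. Hidden constants may depend on $\epsilon$ and $c$.

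We treat the two algorithms together. Let $\Lambda=\log n$ in the randomized case and $\Lambda=n$ in the deterministic case. We assume throughout that
\begin{equation}\label{eq:standing}
\Delta\ge\Delta_0\quad\text{and}\quad\log\Delta\ge4\sqrt{\log\Lambda},
\end{equation}
where the constant $\Delta_0$ is chosen after all other constants. We write $\tau=\log^* n+5^{\log_\Delta\Lambda}$. A statement with $\Lambda$ or $\tau$ in its running time holds w.h.p.\ in the randomized case and always in the deterministic case. Note that~\eqref{eq:standing} gives $\log_\Delta\Lambda\le\frac1{16}\log\Delta$, and hence
\begin{equation}\label{eq:small}
5^{\log_\Delta\Lambda}\le\Delta^{0.15}.
\end{equation}

\begin{definition}[Virtual multigraph]
A \emph{virtual multigraph} is a multigraph on $V$ in which each edge is routed along a walk of length $O(1)$ in $G$, such that each edge of $G$ is traversed $O(1)$ times in total.
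\end{definition}

A \CONGEST round on a virtual multigraph, with one message per parallel edge, takes $O(1)$ rounds on $G$. The \emph{imbalance} of a vertex is the absolute difference between its in-degree and its out-degree. A loop adds one to each.

We use three standard facts. First, on graphs of constant maximum degree $d$, a maximal independent set and a $(d+1)$-vertex coloring can be computed deterministically in $O(\log^* n)$ \CONGEST rounds~\cite{Lin92}. Second, by Hoeffding's inequality, a sum $X$ of at most $N$ independent uniform signs satisfies $\Pr[|X|>t]\le2e^{-t^2/(2N)}$. The third is the existence of expanders.

\begin{proposition}[\cite{Fri08,Bor20}]\label{prop:expander}
For every even $K\ge4$ and all large enough $m$, there is a simple $K$-regular graph on $m$ vertices whose adjacency eigenvalues, apart from the largest, are at most $3\sqrt K$ in absolute value.
\end{proposition}

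\section{Fast balanced orientations by sorting}\label{sec:orient}

We begin with the deterministic procedure. Here $H$ is a multigraph of maximum degree at most $D$, and the parameters $D$, $k$ and $\gamma\in(0,1]$ are known to all vertices. Loops do not affect imbalances and are ignored. A \emph{trail} is a walk that repeats no edge.

\begin{algorithm}[ht]
\caption{Procedure \textsc{SortAndJoin} (one phase)}\label{alg:sort}
\begin{enumerate}
\item A vertex is \emph{active} if it has more than $\gamma D$ unoriented edges. Its \emph{key} is its identifier if it is active, and $0$ otherwise. Every unoriented edge with an active endpoint forms a trail. A trail is \emph{closed} if its two ends have equal keys, and \emph{open} otherwise.
\item Repeat the following step $h=\lfloor2k\rfloor+1$ times.
\begin{enumerate}
\item Each open trail is handed to its end with the larger key.
\item Each vertex sorts the trails handed to it by the key of their other end. It joins the first with the second, the third with the fourth, and so on. If one is left over, that trail is \emph{dropped}.
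\item Each new trail that is closed is oriented from one end to the other and takes no further part.
\end{enumerate}
\item Drop the remaining open trails. Edges of dropped trails stay unoriented.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:sort}
Suppose that every component of $H$ has at most $D^k$ vertices and that $32\cdot5^k\le\gamma D^{1/4}$. Then an orientation with all imbalances at most $\gamma D$ can be computed deterministically in $O(5^k)$ \CONGEST rounds on $H$.
\end{lemma}

\begin{proof}
Run $\lfloor4k\rfloor+1$ phases of \textsc{SortAndJoin} and orient the remaining edges arbitrarily.

The trails are edge-disjoint and have length at most $2^i$ after step $i$. Each vertex remembers which of its edges it has joined, and so can relay messages along the trails. The two ends of a new trail exchange their keys, identifiers and port numbers, which also lets them agree on a direction if the trail is closed. A phase therefore takes $O(2^h)$ rounds, and the total is $O((k+1)4^k)=O(5^k)$.

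The ends of a closed trail are either the same vertex or both inactive. Orienting it thus adds equally to the in-degree and the out-degree of every active vertex. So when a vertex first becomes inactive, its oriented edges are perfectly balanced and at most $\gamma D$ of its edges are unoriented. Its final imbalance is at most $\gamma D$. It remains to show that all vertices become inactive.

Fix a phase and a component of $H$ with $a\ge1$ active vertices. Give these vertices the \emph{ranks} $1,\dots,a$ in the order of their identifiers, and give rank $0$ to the inactive ones. Ranks are ordered as keys are. The \emph{span} of a trail is the absolute difference between the ranks of its ends. Call a trail that exists after step $i$ \emph{long} if its span exceeds $aD^{-i/2}$, and let $b_i$ be the number of long trails. Then $b_0=0$.

Consider a vertex $w$ in step $i+1$. Among the trails handed to $w$, those that are not long have their other ends in an interval of ranks of length $aD^{-i/2}$. Since $w$ joins disjoint consecutive pairs of a sorted list, the trails that it forms from two such trails have total span at most $aD^{-i/2}$. Fewer than $\sqrt D$ of them can have span above $aD^{-(i+1)/2}$. Every other new trail contains a long trail of the previous step. Only active vertices are handed trails, so
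\[
b_{i+1}\le b_i+a\sqrt D .
\]

Since $D^{h/2}>D^k\ge a$, every trail that is open after step $h$ is long. There are thus at most $ha\sqrt D$ of them. At most $ha$ trails were dropped earlier, so the dropped trails have at most $2^{h+1}ha\sqrt D$ edges in total. A vertex that stays active is incident to more than $\gamma D$ of these edges. As $h2^h\le2(2k+1)4^k\le8\cdot5^k$, the number of such vertices is at most
\[
\frac{2^{h+2}ha\sqrt D}{\gamma D}\le\frac{32\cdot5^k}{\gamma\sqrt D}\,a\le D^{-1/4}a .
\]
After $\lfloor4k\rfloor+1$ phases, no vertex of the component is active.
\end{proof}

Lemma~\ref{lem:sort} depends on the size of the components and not on the range of the identifiers. It can therefore be applied directly after shattering.

\begin{lemma}\label{lem:orient}
Let $\gamma\in(0,1]$ be a constant and let $\Delta\le D=O(\Delta)$. A virtual multigraph $H$ of maximum degree at most $D$ can be oriented with all imbalances at most $\gamma D$ in $O(5^{\log_\Delta\Lambda})$ rounds.
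\end{lemma}

\begin{proof}
In the deterministic case, apply Lemma~\ref{lem:sort} with $k=\log_Dn$. Its hypothesis follows from~\eqref{eq:small}, as $\Delta$ is large.

In the randomized case, let $p=\lceil10/\gamma\rceil$ and $r=p^2$. Each vertex divides its edges into $p$ classes of size at most $\lceil D/p\rceil\le2D/p$. The \emph{type} of an edge is the pair of its classes at its two endpoints, ordered by identifier. There are $r$ types, and a vertex has at most $4D/p$ edges of any one type.

We spend one step on each type. Every edge of the current type that has no \emph{bad} endpoint is oriented uniformly at random by its endpoint of larger identifier. A vertex becomes bad if the edges oriented in this step give it an imbalance above $D/(pr)$. A vertex receives no further oriented edges after becoming bad. Hence after all $r$ steps, its imbalance is at most $D/p+4D/p\le\gamma D/2$.

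By Hoeffding's inequality, applied in each step conditionally on the past, a vertex becomes bad with probability at most $\pi=2re^{-D/(2p^6)}$. This event is determined by the random bits within distance $r$ in $H$. The events are therefore mutually independent for vertices at pairwise distance more than $2r$.

Let $Q$ be a component of the multigraph of unoriented edges, with at least one edge. Every edge of $Q$ has a bad endpoint. Grow a set $S$ of bad vertices of $Q$ from a single one, measuring distances in $H$. While some bad vertex of $Q$ is at distance more than $2r$ from $S$, add one at distance $2r+1$ or $2r+2$. Such a vertex exists because successive bad vertices on a path in $Q$ are at most two steps apart. In the end all of $Q$ is within distance $2r+1$ of $S$, so $|Q|\le B|S|$ for $B=(D+1)^{2r+2}$.

Let $s=\lceil(c+2)\log n\rceil$. If $|Q|>Bs$, then the first $s$ vertices of $S$ are bad, lie at pairwise distance more than $2r$, and span a tree in the power graph $H^{2r+2}$. That graph has at most $n(4B)^s$ trees on $s$ vertices. Since $4B\pi\le1/2$ for large $\Delta$, the probability that such a $Q$ exists is at most $n(4B\pi)^s\le n^{-c-1}$.

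So w.h.p.\ all components have at most $Bs=D^k$ vertices, where $k\le\log_\Delta\log n+O(1)$. By~\eqref{eq:small}, $5^k=O(\Delta^{0.15})$. Lemma~\ref{lem:sort} with $\gamma/2$ in place of $\gamma$ now orients the remaining edges.
\end{proof}

\section{Splitting and rounding}

Lemma~\ref{lem:orient} allows an error proportional to $\Delta$, whereas we need to split many subgraphs of constant degree almost exactly. We achieve this by discarding edges, and use the orientations to decide which ones.

\begin{lemma}[\textsc{Split}]\label{lem:split}
Let $\gamma>0$ be a constant. Let $F$ be a directed multigraph made of $O(1)$ copies of each edge of a subgraph of $G$, in which every edge has a label of $O(\log n)$ bits. In $O(\tau)$ rounds we can discard at most $\gamma\Delta$ edges of $F$ at each vertex and color the others red and blue, with the following guarantee. If a vertex has $d$ outgoing edges with a given label in $F$, then at most $\lceil d/2\rceil$ of them receive each color. The same holds for incoming edges.
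\end{lemma}

\begin{proof}
For each label, every vertex pairs up its outgoing edges with that label, leaving at most one unpaired. It does the same for its incoming edges. Let $L$ be the multigraph whose nodes are the edges of $F$ and whose links are these pairs. A node has at most one link at its tail and one at its head, so $L$ consists of paths and even cycles. A round on $L$ takes $O(1)$ rounds on $G$. Any proper $2$-coloring of the undiscarded nodes of $L$ gives the guarantee.

Let $D=O(\Delta)$ with $D\ge\Delta$ bound the degree of $F$. Choose a constant integer $g\ge1$ with $2^{-g}D\le\gamma\Delta/4$, and let $T=4^g$. Compute a maximal family of disjoint $T$-node paths in $L$, called \emph{windows}. This is a maximal independent set problem on a graph of constant degree, and takes $O(\log^* n)$ rounds.

We will discard one node from each window. Every path of $3T$ nodes in $L$ contains a window: its middle third meets one by maximality, and that window cannot leave the path. So the remaining components have fewer than $3T$ nodes and can be $2$-colored in $O(1)$ rounds.

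To choose the discarded nodes, each window starts with all its nodes as \emph{candidates} and halves them $2g$ times. In each of the first $g$ halvings, it pairs up its candidates. A pair $\{e,e'\}$ creates a virtual edge between the tails of $e$ and $e'$, routed along the window. Windows are disjoint and have constant length, so these edges form a virtual multigraph of degree at most $D$. We orient it by Lemma~\ref{lem:orient} with imbalance at most $2^{-g}D$. From each pair we keep the candidate to whose tail the virtual edge points, or either one if it is a loop.

A vertex that was the tail of $x$ candidates is now the tail of at most $(x+2^{-g}D)/2$. After $g$ halvings it is the tail of at most $2\cdot2^{-g}D$ candidates. The last $g$ halvings do the same for heads, and cannot increase the counts for tails. Each window is left with one candidate, which we discard. Every vertex is incident to at most $4\cdot2^{-g}D\le\gamma\Delta$ discarded edges.
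\end{proof}

We next use \textsc{Split} to distribute edges among bins, which are names of $O(\log n)$ bits. The degree of a bin is the maximum degree of the graph formed by its edges.

\begin{lemma}[\textsc{Distribute}]\label{lem:round}
Let $\gamma>0$, $0<\eta\le1/20$ and $K\ge1/\eta$ be constants. Suppose that every edge $e$ of a subgraph of $G$ has a set $\Gamma(e)$ of $K$ bins, and that each bin occurs in these sets together with at most $R$ other bins overall. Suppose also that, for a known $\mu$, every set $Z$ of edges at a common vertex and every set $Y$ of bins satisfy
\begin{equation}\label{eq:hall}
\sum_{e\in Z}|\Gamma(e)\cap Y|\le K\bigl(\mu|Y|+\eta|Z|\bigr).
\end{equation}
In $O(\tau)$ rounds we can discard at most $\gamma\Delta$ edges at each vertex and put every other edge $e$ in a bin of $\Gamma(e)$, so that all bins have degree at most $(1+6\eta)\mu+2R+1$.
\end{lemma}

\begin{proof}
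First, each vertex \emph{accepts} $a=K-\lceil\eta K\rceil$ bins of $\Gamma(e)$ for each of its $d$ edges $e$, accepting no bin more than $\lceil K\mu\rceil$ times. To see that this is possible, build a flow network with an arc of capacity $a$ from the source to each edge $e$, a unit arc from $e$ to each bin in $\Gamma(e)$, and an arc of capacity $\lceil K\mu\rceil$ from each bin to the sink. By~\eqref{eq:hall}, a cut with the edges $Z$ and the bins $Y$ on the source side has capacity at least
\[
a(d-|Z|)+K|Z|-\sum_{e\in Z}|\Gamma(e)\cap Y|+K\mu|Y|\ \ge\ a(d-|Z|)+(1-\eta)K|Z|\ \ge\ ad .
\]
An integral maximum flow gives the required choice, and the vertex finds it without communication.

Since $a\ge(1-2\eta)K$, at least $(1-4\eta)K$ bins of each edge are accepted by both endpoints. Fix a constant $h$ with $2^h\ge K/\eta$. Each edge spreads $2^h$ \emph{tokens} as evenly as possible over these bins, placing at most
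\[
\frac{2^h}{(1-4\eta)K}+1\le(1+6\eta)\frac{2^h}K
\]
on each. So the edges at any vertex place at most $2^h((1+6\eta)\mu+1)$ tokens on any one bin.

We now halve the tokens $h$ times. Each edge pairs up its tokens. A pair on bins $y\le y'$ becomes a copy of the edge with label $(y,y')$, directed towards the larger identifier. Apply \textsc{Split} to these copies with parameter $\gamma/h$. A red copy keeps its first token and a blue copy its second. An edge with a discarded copy is discarded together with all its tokens.

Suppose that the edges at a vertex $v$ have $x$ tokens on bin $y$ before a halving. At most half of those in copies labeled $(y,y)$ survive. At most $R$ other labels involve $y$. If one of them has $d^+$ outgoing and $d^-$ incoming copies at $v$, these keep at most $\lceil d^+/2\rceil+\lceil d^-/2\rceil\le(d^++d^-)/2+1$ tokens on $y$. Hence at most $x/2+R$ tokens remain. After $h$ halvings, at most $(1+6\eta)\mu+1+2R$ remain. Every undiscarded edge then has a single token, which determines its bin.
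\end{proof}

\section{Edge coloring}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every constant $\epsilon>0$ there is a constant $\Delta_0$ such that a $(1+\epsilon)\Delta$-edge coloring of a simple graph of maximum degree $\Delta\ge\Delta_0$ can be computed in \CONGEST
\begin{enumerate}
\item w.h.p.\ in $O(\log^* n+5^{\log_\Delta\log n})$ rounds, if $\Delta\ge2^{4\sqrt{\log\log n}}$;
\item deterministically in $O(\log^* n+5^{\log_\Delta n})$ rounds, if $\Delta\ge2^{4\sqrt{\log n}}$.
\end{enumerate}
In particular, for large enough $n$, $O(\log^* n)$ rounds suffice w.h.p.\ if $\Delta\ge(\log n)^{3/\log\log^* n}$, and deterministically if $\Delta\ge n^{3/\log\log^* n}$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Algorithm for $(1+\epsilon)\Delta$-edge coloring}\label{alg:main}
\begin{enumerate}
\item Compute an $O(\Delta)$-edge coloring (Lemma~\ref{lem:coarse}).
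\item \textsc{Distribute} the edges into graphs of constant degree (Lemma~\ref{lem:constant}).
\item \textsc{Distribute} each of these into bipartite graphs (Lemma~\ref{lem:bipartite}).
\item \textsc{Split} the bipartite graphs into matchings, and give each its own color.
\item Color all discarded edges with new colors (Lemma~\ref{lem:coarse}).
\end{enumerate}
\end{algorithm}

\subsection{\texorpdfstring{$O(\Delta)$}{O(Delta)}-edge coloring}

The first and last steps of Algorithm~\ref{alg:main} use the following subroutine. Let $C=2^{11}$.

\begin{lemma}\label{lem:coarse}
Given an integer $d\ge1$, a subgraph of $G$ of maximum degree at most $d$ can be edge-colored with $Cd$ colors deterministically in $O(\log^* n)$ rounds.
\end{lemma}

\begin{proof}
Suppose that we have a proper edge coloring with $M=2^\lambda d$ colors, for an integer $\lambda\ge1$, and let $K=4(\lambda+4)$. We claim that there are sets $S_1,\dots,S_M\subseteq[K]\times[32d]$, each of size $K$, such that any $j\le d$ of them have a union of size at least $3Kj/4$.

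For each $x\in[M]$ and $i\in[K]$, put in $S_x$ an independent uniform element of $\{i\}\times[32d]$. Reveal the $Kj$ elements of $j$ fixed sets one at a time. Each repeats an earlier one with conditional probability at most $j/(32d)$. So $Kj/4$ or more repeats occur with probability at most
\[
2^{Kj}\Bigl(\frac j{32d}\Bigr)^{Kj/4}=\Bigl(\frac j{2d}\Bigr)^{(\lambda+4)j}.
\]
There are at most $(eM/j)^j\le(2d/j)^{(\lambda+2)j}$ ways to choose the $j$ sets. The total failure probability is at most $\sum_{j\ge1}4^{-j}<1$, which proves the claim.

The edges at a vertex have distinct colors $x$. By Hall's theorem, the vertex can choose pairwise disjoint subsets of the corresponding sets $S_x$, each of size $3K/4$. It sends over each edge $K$ bits that describe that edge's subset. The two subsets chosen for an edge both contain more than half of $S_x$, so they intersect. The edge takes their first common element as its new color. Edges at a common vertex get different colors because that vertex chose disjoint subsets.

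This uses $32Kd=2^7(\lambda+4)d$ colors, so one round replaces $\lambda$ by $7+\lceil\log(\lambda+4)\rceil$. This is smaller than $\lambda$ whenever $\lambda\ge12$. We start from the coloring by pairs of identifiers, with $\lambda=O(\log n)$, and reach $\lambda\le11$ after $O(\log^* n)$ rounds. All messages have $O(\log n)$ bits.
\end{proof}

\subsection{Bipartite graphs of constant degree}

In this subsection, $0<\eta\le1/100$ and $\gamma>0$ are constants.

\begin{lemma}\label{lem:constant}
Let $\ell$ be a constant integer that is large enough in terms of $\eta$. In $O(\tau)$ rounds we can discard at most $\gamma\Delta$ edges at each vertex and partition the others into $m=\lceil\Delta/((1-9\eta)\ell)\rceil$ graphs of maximum degree at most $\ell$.
\end{lemma}

\begin{proof}
Compute an edge coloring $\varphi:E\to[C\Delta]$ by Lemma~\ref{lem:coarse}, and let $x(e)=\lceil\varphi(e)/(C\ell)\rceil\in[m]$. Fix an even $K\ge(3C/\eta)^2$, depending only on $\eta$. Since $\Delta$ is large, Proposition~\ref{prop:expander} gives a $K$-regular graph on $[m]$ whose adjacency matrix $A$ has all nontrivial eigenvalues at most $\eta K/C$ in absolute value. The bins are the elements of $[m]$, and $\Gamma(e)$ is the set of neighbors of $x(e)$. We may take $R=K^2$.

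Let $Z$ be a set of edges at a vertex, and let $w_x$ count the edges $e\in Z$ with $x(e)=x$. As $\varphi$ is proper, $w_x\le C\ell$, and so $\|w\|_2^2\le C\ell|Z|$. For every $Y\subseteq[m]$,
\begin{align*}
\sum_{e\in Z}|\Gamma(e)\cap Y|=w^{\mathsf T}A\mathbf 1_Y
&\le\frac{K|Z||Y|}m+\frac{\eta K}C\sqrt{C\ell|Y|\cdot|Z|}\\
&\le K\Bigl(\Bigl(\frac\Delta m+\eta\ell\Bigr)|Y|+\eta|Z|\Bigr),
\end{align*}
where we used $|Z|\le\Delta$ and $\sqrt{ab}\le a+b$. So~\eqref{eq:hall} holds with $\mu=(1-8\eta)\ell$. Lemma~\ref{lem:round} yields bins of degree at most $(1-2\eta)\ell+2K^2+1$, which is at most $\ell$ once $\ell\ge2K^2/\eta$.
\end{proof}

The next lemma is where we need $G$ to be simple.

\begin{lemma}\label{lem:bipartite}
Let $J$ be a constant integer that is large enough in terms of $\eta$, and let $\ell=\lfloor(1-15\eta)J^3\rfloor$. Let $G_1,\dots,G_m$ be edge-disjoint subgraphs of $G$ of maximum degree at most $\ell$. In $O(\tau)$ rounds we can discard at most $\gamma\Delta$ edges in total at each vertex and partition the rest of each $G_y$ into $J$ bipartite graphs of maximum degree at most $J^2$. Every vertex knows its side in each of them.
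\end{lemma}

\begin{proof}
Fix $\ell^2+1$ vectors in $\{-1,1\}^J$ whose pairwise inner products are at most $\eta^2J$ in absolute value. They exist for large $J$, because a random pair violates this with probability at most $2e^{-\eta^4J/2}$ and there are only $\poly(J)$ pairs.

In all the graphs $G_y$ in parallel, color the vertices with these vectors so that vertices within distance two in $G_y$ get different ones. This takes $O(\log^* n)$ rounds, as the graphs are edge-disjoint and of constant degree. Let $\sigma^y(v)$ be the vector of $v$ in $G_y$.

The bins are the pairs $(y,i)\in[m]\times[J]$. For an edge $e=uv$ of $G_y$, the vectors $\sigma^y(u)$ and $\sigma^y(v)$ differ in at least $K=\lceil(1-\eta^2)J/2\rceil$ coordinates. Let $\Gamma(e)$ consist of the bins $(y,i)$ for the first $K$ such coordinates $i$. Whichever edges end up in bin $(y,i)$, they form a bipartite graph with sides given by the sign $\sigma^y(\cdot)_i$. We may take $R=J$.

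Both sides of~\eqref{eq:hall} are additive over $y$. It thus suffices to consider a set $Z$ of edges of $G_y$ at a vertex $v$ and a set $Y$ of bins $(y,i)$, which we identify with a subset of $[J]$. Let $z=\sum_{uv\in Z}\sigma^y(u)$. The vectors in this sum are distinct, so $\|z\|_2^2\le J|Z|+\eta^2J|Z|^2$. Using $|Z|\le\ell$ and $|Y|\le J$, we get
\begin{align*}
\sum_{e\in Z}|\Gamma(e)\cap Y|
&\le\sum_{i\in Y}\frac{|Z|-\sigma^y(v)_i\,z_i}2
\le\frac12\Bigl(\ell|Y|+\sqrt{|Y|}\,\|z\|_2\Bigr)\\
&\le\frac12\Bigl(\ell|Y|+\sqrt{J|Z||Y|}+\eta J|Z|\Bigr)
\le\frac12\Bigl(\ell+\frac1{2\eta}\Bigr)|Y|+\frac34\eta J|Z|.
\end{align*}
For large $J$ this is at most $K(\mu|Y|+2\eta|Z|)$ with $\mu=(1+\eta)\ell/J$. Lemma~\ref{lem:round}, with $2\eta$ in place of $\eta$, yields bins of degree at most
\[
(1+12\eta)(1+\eta)(1-15\eta)J^2+2J+1\le(1-\eta)J^2+2J+1\le J^2.\qedhere
\]
\end{proof}

\subsection{\texorpdfstring{$(1+\epsilon)\Delta$}{(1+epsilon)Delta}-edge coloring}

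\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\epsilon\le1$, and set $\eta=\epsilon/100$ and $\gamma=\epsilon/(6C)$. Let $J$ be a power of two, large enough that Lemmas~\ref{lem:constant} and~\ref{lem:bipartite} apply with $\ell=\lfloor(1-15\eta)J^3\rfloor$ and that $\ell\ge(1-16\eta)J^3$. Finally, take $\Delta_0$ large enough for all the lemmas. The hypotheses of the theorem are then exactly~\eqref{eq:standing}.

The two lemmas produce $mJ$ bipartite graphs of maximum degree at most $J^2$. In each of them, direct all edges from one side to the other. Apply \textsc{Split} $2\log J$ times with parameter $\gamma/(2\log J)$, labeling each edge by its bipartite graph and the colors it received in the earlier applications. The edges with a given label at a given vertex are all outgoing or all incoming. Each application therefore halves the bound on the degree exactly, and we end with $mJ^3$ matchings. For large $\Delta$,
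\[
mJ^3\le\frac{\Delta}{(1-9\eta)(1-16\eta)}+J^3\le\frac{\Delta}{1-\epsilon/4}+J^3\le\Bigl(1+\frac\epsilon2\Bigr)\Delta .
\]

Each of steps 2, 3 and 4 of Algorithm~\ref{alg:main} discards at most $\gamma\Delta$ edges at every vertex. Lemma~\ref{lem:coarse} colors all discarded edges with $C\lfloor3\gamma\Delta\rfloor\le\epsilon\Delta/2$ new colors. In total we use at most $(1+\epsilon)\Delta$ colors and $O(\tau)$ rounds. Randomness enters only through $O(1)$ calls to Lemma~\ref{lem:orient}, so a union bound gives success w.h.p.

For the last claim, suppose that $\Delta\ge\Lambda^{3/\log\log^* n}$. Then~\eqref{eq:standing} holds for large $n$, and $5^{\log_\Delta\Lambda}\le5^{(\log\log^* n)/3}\le\log^* n$.
\end{proof}

\section{Other applications}

Theorem~\ref{thm:main} with $\epsilon=1/2$ gives the same bounds for $(2\Delta-1)$-edge coloring. Our tools also speed up degree splitting.

\begin{corollary}\label{cor:split}
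Let $\epsilon,\delta\in(0,1)$ be constants and let $n$ be large. The following can be computed in \CONGEST, w.h.p.\ if $\Delta\ge\log^\delta n$ and deterministically if $\Delta\ge n^\delta$:
\begin{enumerate}
\item in $O(1)$ rounds, an orientation with all imbalances at most $\epsilon\Delta$;
\item in $O(\log^* n)$ rounds, a red-blue coloring of the edges in which the red and blue degrees of each vertex differ by at most $\epsilon\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\log_\Delta\Lambda\le1/\delta$, and~\eqref{eq:standing} holds for large $n$. The first item is Lemma~\ref{lem:orient} with $H=G$. For the second, orient $G$ arbitrarily, apply \textsc{Split} with a single label and $\gamma=\epsilon/4$, and color the discarded edges red. The two degrees differ by at most $2\gamma\Delta+2\le\epsilon\Delta$.
\end{proof}

\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|c|c|c|}
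\hline
Degree & Algorithm & Rounds & Reference\\ \hline
$\Delta\ge\log^{1+1/\log^* n}n$ & randomized & $O(\log^* n)$ & \cite{HN21}\\
$\Delta\ge\Delta_0$ & randomized & $\poly(\log\log n)$ & \cite{HMN22}\\
$\Delta\ge(\log n)^{3/\log\log^* n}$ & randomized & $O(\log^* n)$ & Theorem~\ref{thm:main}\\ \hline
$\Delta=\Omega(\sqrt{\log n})$ & deterministic & $\poly(\log n)$ & \cite{BMV26}\\
$\Delta\ge n^{3/\log\log^* n}$ & deterministic & $O(\log^* n)$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{$(1+\epsilon)\Delta$-edge coloring in \CONGEST, for constant $\epsilon$ and large $n$.}
\end{table}

\section{Conclusions}

For constant $\epsilon<1$, the degree at which $(1+\epsilon)\Delta$-edge coloring becomes solvable in $O(\log^* n)$ randomized rounds lies between $(\log n)^{\Omega(1/\log^* n)}$ and $(\log n)^{3/\log\log^* n}$. The gap comes from the doubling of trail lengths in \textsc{SortAndJoin}. A version of Lemma~\ref{lem:sort} with running time $O(k)$ would close it.

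We have not tried to optimize the dependence on $\epsilon$, and we do not improve the vertex coloring results of~\cite{HN21}. It would be interesting to know whether $O(\Delta)$-vertex coloring can also be done in $O(\log^* n)$ rounds when $\Delta=\log^\delta n$ for a constant $\delta<1$.

\end{document}
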